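\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\title{The Critical Growth Rate of Private Penalties\\ in ADMM-Based Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the modified ADMM of Zhang, Khalili and Liu, the nodes of a network share a dual step size $\theta$, while each node raises its own penalty $\eta_i(t)$ on a schedule it never reveals. We ask how fast such uncoordinated penalties may grow. The answer is linear growth with slope exactly $\frac23\theta$. If $\theta\le\eta_i(t)\le\frac23\theta t+O(1)$, the method solves every smooth convex problem with a nonempty bounded solution set on every connected network, however unequal or abrupt the increases are. For any larger slope it can oscillate forever on regularized logistic regression, on every sufficiently large network. For quadratic objectives the critical slope is exactly $\theta$. A schedule common to all nodes may have any slope. We also derive last-iterate convergence rates.
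\end{abstract}

\section{Introduction}
When several parties train a model on data they cannot pool, the messages they exchange may expose that data. The modified alternating direction method of multipliers (M-ADMM) of \cite{zkl} uses the penalty parameter to limit this exposure. Each node increases its penalty over time, which lowers the privacy cost of later iterations once noise is added. It also keeps the penalty secret, so that an observer cannot simply invert its updates.

These two measures interact. Nodes with secret schedules cannot synchronize their increases, although they can agree in advance on a public ceiling. It is then natural to ask how high the ceiling can be if every choice of schedules beneath it is to lead to the optimum.

Existing results on variable penalties do not answer this question. The analyses in \cite{he,lorenz} require summable changes, as does the server-based method with node-specific penalties in \cite{xu}. Summability is relaxed in \cite{xiao}, for a single penalty in a bounded interval and assuming bounded iterates. In \cite{zaw} the penalties are hidden by encryption, but they are bounded and equal at both ends of each edge. A recycled variant of M-ADMM is analyzed in \cite{recycled} under matrix inequalities that couple the penalties of all nodes. For M-ADMM itself, Theorem 3.1 of \cite{zkl} asserts convergence for all finite nondecreasing penalties that are at least $\theta$. Its proof requires them to be bounded and equal across nodes (Section \ref{sec:madmm}). We know of no valid proof even for arbitrary constant penalties that differ between nodes.

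In this study we determine the ceiling, including its constant. We show that a private penalty acts as the length of a running average of the node's past tangent planes. This leads to a non-quadratic Lyapunov function that needs no relation between different nodes' penalties, and none between $\theta$ and the objectives. For the converse, we time the increases so that they pump an oscillation.

Several ingredients have precedents. Averaged tangent planes are the aggregate linearizations of bundle methods \cite{kiwiel}. Inequalities for filtered gradients go back to \cite{zf} and were applied to optimization algorithms in \cite{lrp}. Our time-weighted Lyapunov function resembles those for inertial dynamics with damping $\alpha/t$ \cite{sbc}, where an exponent $2\alpha/3$ also appears \cite{acr}. Parametric resonance is known to destabilize momentum methods under covariate shift \cite{banman}.

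Section \ref{sec:prelim} fixes the setting. Section \ref{sec:below} gives convergence up to the critical slope, and Section \ref{sec:above} gives failure beyond it. Section \ref{sec:disc} interprets the results and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Formulation}
The network is a connected undirected graph with $N\ge2$ nodes. Node $i$ has neighbor set $\mathscr V_i$ and degree $V_i$. With $D$ and $A$ the degree and adjacency matrices, put $L=D-A\succeq0$ and $Q=D+A\succeq0$. These act on stacked vectors $x=(x_1,\dots,x_N)$, and $\|x\|_L^2=\ip{x}{Lx}$, $\|x\|_Q^2=\ip{x}{Qx}$.

The nodes minimize $F=\sum_iO_i$ over $\mathbb R^d$, where only node $i$ knows $O_i$. The main example in \cite{zkl} is regularized logistic regression,
\begin{equation}\label{erm}
O_i(f)=\frac{\Gamma}{B_i}\sum_{n=1}^{B_i}\ln\bigl(1+\exp(-\mathsf y_i^n\ip{f}{\mathsf x_i^n})\bigr)+\frac{\rho}{2N}\|f\|^2,
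\end{equation}
with features $\|\mathsf x_i^n\|\le1$, labels $\mathsf y_i^n=\pm1$, and constants $0<\Gamma\le B_i$ and $\rho>0$. It satisfies the following assumptions.

\medskip\noindent\textbf{\textit{Assumption 1}:} Each $O_i$ is convex and has a Lipschitz gradient.

\medskip\noindent\textbf{\textit{Assumption 2}:} The set of minimizers of $F$ is nonempty and bounded.

\subsection{M-ADMM proposed in \cite{zkl}}\label{sec:madmm}
Starting from arbitrary $f_i(0)$ and from $\lambda_i(0)=0$, node $i$ computes
\begin{align}
f_i(t+1)&=\operatorname*{argmin}_f\Bigl\{O_i(f)+2\ip{\lambda_i(t)}{f}+\eta_i(t+1)\sum_{j\in\mathscr V_i}\bigl\|f-\tfrac12(f_i(t)+f_j(t))\bigr\|^2\Bigr\},\label{primal}\\
\lambda_i(t+1)&=\lambda_i(t)+\frac\theta2\sum_{j\in\mathscr V_i}\bigl(f_i(t+1)-f_j(t+1)\bigr).\label{dual}
\end{align}
We call a schedule \emph{admissible} if $0<\theta\le\eta_i(t)\le\eta_i(t+1)<\infty$ for all $i$ and $t\ge1$. This is the condition stated in \cite{zkl}. For a fixed minimizer $f^*$, we measure the error by
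\[
e(t)=\max_i\bigl[F(f_i(t))-F(f^*)\bigr]+\max_{i,j}\|f_i(t)-f_j(t)\|^2+\max_i\|2\lambda_i(t)+\nabla O_i(f^*)\|^2 .
\]
If $e(t)\to0$, the nodes reach consensus and approach the solution set. For \eqref{erm} this gives $f_i(t)\to f^*$.

The proof in \cite{zkl} uses a finite limit of the penalties, and the inequality $\ip{x}{(W-\theta I)Lx}\ge0$, where $W=\operatorname{diag}(\eta)$ and $\eta=(\eta_i)_i$. At $x=s\mathbf1+L\eta$ the left side equals $s\|L\eta\|^2$ plus a constant. The inequality therefore fails whenever two penalties differ, and a different argument is needed.

\section{M-ADMM up to the Critical Slope}\label{sec:below}
\subsection{Viewing $\eta_i$ as a node's memory length}
Write $\Delta x^t=x^t-x^{t-1}$, and likewise for other sequences. Define
\begin{gather*}
\gamma_i^t=\theta/\eta_i(t)\in(0,1],\qquad m_i=2V_i,\qquad x_i^t=f_i(t)-f^*,\\
\phi_i(x)=\bigl[O_i(f^*+x)-O_i(f^*)-\ip{\nabla O_i(f^*)}{x}\bigr]/\theta\ge0,\qquad g_i^t=\nabla\phi_i(x_i^t),\\
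y_i^t=\bigl(2\lambda_i(t)+\nabla O_i(f^*)\bigr)/\theta,\qquad w^t=y^t-Lx^t .
\end{gather*}
By \eqref{dual}, $w^t=y^{t-1}$ for $t\ge1$. The optimality condition of \eqref{primal} then gives
\begin{equation}\label{basic}
\gamma_i^t(g_i^t+w_i^t)+m_i\Delta x_i^t+\Delta w_i^t=0,\qquad \Delta w^t=Lx^{t-1},\qquad \sum_iw_i^t=0 .
\end{equation}

We treat two cases together: $k=1$ for general objectives, and $k=2$ when every $O_i$ is quadratic. Let $T_i[x]$ be the affine function tangent to $\phi_i$ at $x$. Define affine minorants $\ell_i^t$ of $\phi_i$ by $\ell_i^0=T_i[x_i^0]$ and
\[
\begin{array}{ll}
(1+\gamma_i^t)\ell_i^t=\ell_i^{t-1}+\gamma_i^tT_i[x_i^t]&\text{if }k=1,\\[3pt]
\ell_i^t=T_i[\hat x_i^t],\quad(1+\gamma_i^t)\hat x_i^t=\hat x_i^{t-1}+\gamma_i^tx_i^t,\quad\hat x_i^0=x_i^0\quad&\text{if }k=2.
\end{array}
\]
In both cases the slope $p_i^t=\nabla\ell_i^t$ obeys the first recursion in
\begin{equation}\label{pq}
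\Delta p_i^t=\gamma_i^t(g_i^t-p_i^t),\qquad \Delta q_i^t=\Delta x_i^t-\gamma_i^tq_i^t .
\end{equation}
The second recursion defines $q_i^t$, starting from $q_i^0=-(w_i^0+p_i^0)/m_i$. Put
\[
G_i^t=(\phi_i-\ell_i^t)(x_i^t)\ge0,\qquad K_i^t=\tfrac12m_i\|q_i^t\|^2 .
\]
Then
\begin{equation}\label{split}
w_i^t=-p_i^t-m_iq_i^t,\qquad(\phi_i-\ell_i^{t-1})(x_i^t)=(1+\gamma_i^t)^kG_i^t .
\end{equation}
The first identity follows from \eqref{basic} and \eqref{pq} by induction. The second is immediate for $k=1$. For $k=2$ it follows from $(\phi_i-T_i[\hat x])(x)=\phi_i(x-\hat x)$ and $x_i^t-\hat x_i^{t-1}=(1+\gamma_i^t)(x_i^t-\hat x_i^t)$.

Thus a node's dual variable consists of an average of its past gradients and a discounted sum of its past moves. Its penalty sets the length of both memories.

\subsection{Convergence Analysis}
Let $b(\gamma)=\gamma(1-\gamma/2)$ and $a(\gamma)=b(\gamma)/(1+\gamma)$. For $t\ge1$ define an energy and its dissipation by
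\begin{gather*}
E^t=\tfrac12\|x^t\|_L^2+\tfrac14\|\Delta x^t\|_Q^2+\sum_i\bigl[a(\gamma_i^t)G_i^t+b(\gamma_i^t)K_i^t\bigr],\\
\cD_G^t=\sum_i\gamma_i^ta(\gamma_i^t)G_i^t,\qquad\cD_q^t=\sum_i\|\Delta q_i^t\|^2,\qquad\cD^t=\cD_G^t+\cD_q^t .
\end{gather*}
Put $\delta_i^t=\gamma_i^{t-1}-\gamma_i^t\ge0$ and $\delta^t=\sum_i\delta_i^t$, so that $\sum_{t\ge2}\delta^t\le N$. The next two lemmas hold under Assumptions 1 and 2 for every admissible schedule. Their constant $C$ depends only on the graph and on a common Lipschitz constant $M$ of the $\nabla\phi_i$.

\begin{lemma}\label{energy}
For $t\ge2$, $\ \Delta E^t\le-k\cD_G^t-\cD_q^t+C\delta^t(E^t+E^{t-1})$.
\end{lemma}

The weights in $E^t$ vanish as the penalties grow, so we must multiply $E^t$ by a growing factor. The cost of that growth is paid by a second quantity:
\[
P^t=\ip{w^t}{x^t}+\sum_i\bigl[\ell_i^t(x_i^t)+K_i^t\bigr],\qquad
\tilde P^t=P^t-2\sum_i\gamma_i^tK_i^t-\tfrac32\|x^t\|_L^2 .
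\]
Call $(h_t)$ an \emph{envelope of slope $c$} if $\eta_i(t)\le\theta h_t$ and $0\le h_{t+1}-h_t\le c$ for all $i$ and $t\ge1$. One exists exactly when $\eta_i(t)\le c\theta t+O(1)$ for all $i$.

\begin{lemma}\label{virial}
For any envelope and $t\ge2$,
\[
\Delta\tilde P^t\le-2E^t+(k+2)h_t\cD_G^t+C\cD^t+C\delta^th_{t-1}E^{t-1}.
\]
\end{lemma}

To cancel the term $(k+2)h_t\cD_G^t$ we add about $\frac{k+2}{k}h_tE^t$ to $\tilde P^t$. The term $-2E^t$ covers the growth of this weight as long as the slope is at most
\[
c^*=\frac{2k}{k+2}=\begin{cases}2/3&\text{for general objectives,}\\1&\text{for quadratic objectives.}\end{cases}
\]

\begin{theorem}\label{conv}
Under Assumptions 1 and 2, consider any connected network, any $\theta>0$, and any admissible schedule with $\eta_i(t)\le c^*\theta t+O(1)$ for all $i$. Then $e(t)\to0$ from every initial point.
\end{theorem}

\subsection{Convergence Rate Analysis}
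\begin{theorem}\label{rate}
In the setting of Theorem \ref{conv}, let $(h_t)$ be an envelope of slope $c\le c^*$, and put $S_t=\sum_{s=1}^t1/h_s$.
\begin{enumerate}
\item[(i)] If $c<c^*$, then $e(t)=O(1/S_t)$.
\item[(ii)] If $c<c^*$ and $F$ is strongly convex, then $e(t)=O(\exp(-\kappa S_t))$ for some $\kappa>0$.
\item[(iii)] If $c=c^*$, then $e(t)=O(S_t^{-1/4})$.
\end{enumerate}
The constants may depend on everything except $t$.
\end{theorem}

Bounded private penalties thus give the last-iterate rate $O(1/t)$, and a linear rate when the sum $F$ is strongly convex. Penalties of order $t^\beta$ with $0<\beta<1$ give $O(t^{\beta-1})$.

\section{M-ADMM beyond the Critical Slope}\label{sec:above}
Both values of $c^*$ are optimal, already for $d=1$. Let node 1 have minimum degree, and put $\bar m=\sum_im_i$ and $\nu=N^{-1/2}$. For an odd, nondecreasing, Lipschitz function $\psi$, take $O_i=\theta\phi_i$ with $\phi_i(0)=0$ and
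\begin{equation}\label{instance}
\phi_1'(x)=\bar m\nu\,\psi(x)+x/N,\qquad\phi_i'(x)=x/N\quad(i\ge2).
\end{equation}
The minimizer is $f^*=0$.

Fix $R>1$, $0<s_0<T$ and a large $\Omega\ge\sqrt N$. The schedule consists of stages $n=0,1,\dots$, each with two parts:
\[
\begin{array}{c|c|c}
\text{number of iterations}&\eta_1/\theta&\eta_i/\theta\ \ (i\ge2)\\\hline
\lceil s_0\Omega R^n\rceil&\Omega R^n&\nu\Omega R^n\\
\lceil(T-s_0)\Omega R^n\rceil&\Omega R^{n+1}&\nu\Omega R^n
\end{array}
\]
All nodes multiply their penalties by the same factor, but node 1 does so at different times. The schedule is admissible. The number $t_n$ of iterations before stage $n$ is at least $T\Omega(R^n-1)/(R-1)$, so
\begin{equation}\label{slope}
\eta_i(t)/\theta\le R\Omega+\frac{R(R-1)}{T}\,t .
\end{equation}

For large $\Omega$ the network follows a planar system. Put $z_i^t=m_ix_i^t+w_i^t$ and
\[
v^t=(\xi^t,\zeta^t)=\Bigl(\frac1{\bar m}\sum_{i\ge2}z_i^t,\ -\frac{z_1^t}{\bar m\nu}\Bigr),\qquad v_n=v^{t_n}.
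\]
Since $\sum_iw_i^t=0$, the weighted mean $\bar x^t=\sum_im_ix_i^t/\bar m$ equals $\xi^t-\nu\zeta^t$. Let $u(s)=1$ for $s<s_0$ and $u(s)=1/R$ afterwards. Let $\Pi$ be the flow map from time $0$ to time $T$ of
\begin{equation}\label{ode}
\dot\xi=-\zeta-\beta_1(\xi-\nu\zeta),\qquad
\dot\zeta=u(s)\bigl[\psi(\xi-\nu\zeta)-\zeta-\beta_2(\xi-\nu\zeta)\bigr],
\end{equation}
where $\beta_1=(m_1+1-1/N)/(\bar m\nu)$ and $\beta_2=(m_1-1/N)/(\bar m\nu)$. Both lie in $[0,2\nu]$, because $\bar m\ge Nm_1\ge2N$.

\begin{lemma}\label{track}
Fix the graph, $\psi$, $R$, $s_0$ and $T$. There is $C$ such that, for all large $\Omega$, all initial points with $\max_{i,j}|x_i^0-x_j^0|\le\max_i|x_i^0|/\Omega$, and all $n\ge0$,
\[
\|v_{n+1}-\Pi(v_n)\|+\max_i|x_i^{t_{n+1}}-\bar x^{t_{n+1}}|\le\frac C\Omega\max_{j\le n}\|v_j\| .
\]
\end{lemma}

For large $N$, \eqref{ode} is a damped oscillator. We let node 1 raise its penalty about when $\xi$ passes the optimum, and the other nodes raise theirs at the turning points.

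\begin{theorem}\label{logistic}
For every $c>2/3$ there is $N_0$ with the following property. On every connected network with $N\ge N_0$ and for every $\theta>0$, there are a problem \eqref{erm} with $d=1$, an admissible schedule with $\eta_i(t)\le c\theta t+O(1)$, and a nonempty open set of initial points from which
\[
\liminf_{t\to\infty}f_i(t)<f^*<\limsup_{t\to\infty}f_i(t)\qquad\text{for every node }i.
\]
\end{theorem}

\begin{theorem}\label{quad}
For every $c>1$ there is $N_0$ with the following property. On every connected network with $N\ge N_0$ and for every $\theta>0$, there are strongly convex quadratic objectives on $\mathbb R$, an admissible schedule with $\eta_i(t)\le c\theta t+O(1)$, and a nonempty open set of initial points from which the primal iterates are unbounded.
\end{theorem}

In both examples the schedule is fixed in advance, the ratios $\eta_i(t)/\eta_j(t)$ are bounded, and $\sum_t1/\eta_i(t)=\infty$ for every node. The failure is therefore not caused by steps too small to reach the optimum.

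\section{Discussion}\label{sec:disc}
\subsection{Origin of the constant}
The following is a heuristic reading of the proofs. For large penalties, $E$ has a potential part $\sum_i\gamma_iG_i$ and a kinetic part $\sum_i\gamma_iK_i$. For $k=1$, the identity for $\Delta P$ says that the potential part is on average twice the kinetic part. In the worst case only the potential part is dissipated, at rate $1/(ct)$. Hence $E$ decays like $t^{-2/(3c)}$, and the error, of order $h_tE$, behaves like $t^{1-2/(3c)}$. Quadratics dissipate more, so a linearized analysis would predict the wrong threshold for logistic regression.

\subsection{The price of secrecy}
The threshold disappears when the nodes share their schedule.

\begin{proposition}\label{common}
Under Assumptions 1 and 2, if all nodes use the same admissible $\eta(t)$ and $\sum_t1/\eta(t)=\infty$, then they reach consensus and approach the solution set.
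\end{proposition}

At a fixed noise level, the privacy bound in Theorem 4.1 of \cite{zkl} charges node $i$ a multiple of $\sum_{s\le t}1/\eta_i(s)$. With a shared schedule this sum may diverge arbitrarily slowly. Under the critical ceiling for private schedules it is at least $\frac{3}{2\theta}\ln t-O(1)$, and this value is attained.

\subsection{Scope}
Like the convergence analysis of \cite{zkl}, our results concern the iteration without noise. The constants are sharp over all networks, and a particular network may tolerate a larger slope. When the minimizer is not unique, we prove convergence to the solution set, not to a single point of it. We do not treat objectives without Lipschitz gradients.

\section{Conclusions}\label{sec:conc}
Nodes running M-ADMM need only one public rule for their nondecreasing penalties: stay between $\theta$ and $\frac23\theta t+O(1)$. Each node can check this rule alone, without knowing the graph or anyone's data. No larger slope is safe on all networks, even for logistic regression.

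\appendix
\section{Proof of Lemma \ref{energy}}
In the appendices an omitted time index is $t$. We omit the node index inside sums over nodes and in statements about a single node. The value of $C$ may change from line to line.

For $0<\gamma\le1$,
\begin{equation}\label{ab}
\gamma/4\le a\le b\le\gamma,\qquad b\ge\gamma/2,\qquad1/a\le1/\gamma+3 .
\end{equation}
The derivatives $a'=(1-\gamma-\gamma^2/2)/(1+\gamma)^2$ and $b'=1-\gamma$ are bounded on $[0,1]$, and are at least $1/6$ on $[0,1/2]$.

A nonnegative function $\varphi$ with $M$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2M\varphi$. Apply this to $\phi_i$ and to $\phi_i-\ell_i$. With $r_i=g_i+w_i=(g_i-p_i)-m_iq_i$, we get
\begin{equation}\label{smooth}
\|g_i\|^2\le2M\phi_i(x_i),\qquad\|g_i-p_i\|^2\le2MG_i,\qquad\|r_i\|^2\le C(G_i+K_i).
\end{equation}

\emph{The network.} Let $J_i=-\ip{\Delta w_i}{\Delta x_i}$. Since $\Delta w=Lx^{t-1}$,
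\[
\sum_iJ_i=\tfrac12\|\Delta x\|_L^2-\tfrac12\Delta\bigl(\|x\|_L^2\bigr).
\]
As $2D=Q+L$, the first equation of \eqref{basic} reads $\gamma_ir_i+(Q\Delta x+Lx)_i=0$. Subtracting the same equation at time $t-1$ gives
\[
\gamma_i\Delta r_i-\delta_ir_i^{t-1}+\bigl(Q(\Delta x-\Delta x^{t-1})+L\Delta x\bigr)_i=0 .
\]
Take the inner product with $\Delta x$. Convexity gives $\ip{\Delta r_i}{\Delta x_i}\ge-J_i$, and $Q\succeq0$, so
\[
\tfrac12\Delta\bigl(\|\Delta x\|_Q^2\bigr)+\|\Delta x\|_L^2\le\sum_i\bigl[\gamma J+\delta\ip{r^{t-1}}{\Delta x}\bigr].
\]
Halving this and substituting the identity for $\sum_iJ_i$ yields
\begin{equation}\label{net}
\Delta\bigl(\tfrac12\|x\|_L^2+\tfrac14\|\Delta x\|_Q^2\bigr)+\sum_i(1-\gamma/2)J\le\tfrac12\sum_i\delta\ip{r^{t-1}}{\Delta x}.
\end{equation}

\emph{A single node.} By \eqref{split}, $J=\ip{\Delta p}{\Delta x}+m\ip{\Delta q}{\Delta x}$. By \eqref{pq}, $\Delta p=\frac{\gamma}{1+\gamma}(g-p^{t-1})$. Convexity of $\phi-\ell^{t-1}$ and \eqref{split} give
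\[
\ip{g-p^{t-1}}{\Delta x}\ge(1+\gamma)^kG-G^{t-1}\ge\Delta G+k\gamma G .
\]
Also $m\ip{\Delta q}{\Delta x}=m\|\Delta q\|^2+m\gamma\ip{\Delta q}{q}\ge m\|\Delta q\|^2+\gamma\Delta K$. Since $m\ge2$,
\[
(1-\gamma/2)J\ge a\Delta G+b\Delta K+k\gamma aG+\|\Delta q\|^2 .
\]
Inserting this in \eqref{net} shows that $\Delta E+k\cD_G+\cD_q$ is at most
\begin{equation}\label{rem}
\sum_i\Bigl[\tfrac12\delta\ip{r^{t-1}}{\Delta x}-\bigl(a(\gamma^{t-1})-a(\gamma^t)\bigr)G^{t-1}-\bigl(b(\gamma^{t-1})-b(\gamma^t)\bigr)K^{t-1}\Bigr].
\end{equation}

\emph{Changes of penalty.} Put $Y=G_i^{t-1}+K_i^{t-1}$. If $\gamma_i^{t-1}\le1/2$, then by \eqref{smooth} the $i$-th term of \eqref{rem} is at most
\[
\delta_i\bigl(C\sqrt Y\|\Delta x_i\|-Y/6\bigr)\le C\delta_i\|\Delta x_i\|^2 .
\]
If $\gamma_i^{t-1}>1/2$, then $Y\le8E^{t-1}$, and the term is at most $C\delta_i(E^{t-1}+\|\Delta x_i\|^2)$. Finally, $\|\Delta x\|^2\le\|\Delta x\|_Q^2+\|\Delta x\|_L^2\le C(E^t+E^{t-1})$. \qed

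\section{Proof of Lemma \ref{virial}}
Let $\tilde\gamma=(1+\gamma)^k-1$, so that $\gamma\le\tilde\gamma\le k\gamma+\gamma^2$. By \eqref{basic} and \eqref{split},
\begin{align*}
\Delta\bigl(\ell_i(x_i)\bigr)&=\tilde\gamma_iG_i+\ip{p_i^{t-1}}{\Delta x_i},\\
\Delta\ip wx&=\ip{w^{t-1}}{\Delta x}+\ip{Lx^{t-1}}{x},\\
\Delta K_i&=m_i\ip{q_i^{t-1}}{\Delta q_i}+\tfrac12m_i\|\Delta q_i\|^2 .
\end{align*}
Add these, using $p+w=-mq$, $\Delta x-\Delta q=\gamma q$ and $m\ip{q^{t-1}}{q}=K+K^{t-1}-\frac m2\|\Delta q\|^2$. This gives the identity
\begin{equation}\label{vir}
\Delta P=\ip{Lx^{t-1}}{x}+\sum_i\Bigl[\tilde\gamma G-\gamma(K+K^{t-1})+\tfrac m2(1+\gamma)\|\Delta q\|^2\Bigr].
\end{equation}
Next, $Q\preceq2D$ and $\Delta x=\Delta q+\gamma q$ give
\[
\tfrac12\|\Delta x\|_Q^2\le\sum_i\tfrac m2\|\Delta x\|^2=\sum_i\Bigl[\tfrac m2(1+\gamma)\|\Delta q\|^2+\gamma\Delta K+\gamma^2K\Bigr].
\]
Since $2b+\gamma^2=2\gamma$ and $a\le\gamma$,
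\begin{equation}\label{Eup}
2E\le\|x\|_L^2+\sum_i\bigl[2\gamma G+2\gamma K+\gamma\Delta K+m\|\Delta q\|^2\bigr].
\end{equation}
Add \eqref{vir} and \eqref{Eup}. The terms in $K$ sum to $2\gamma\Delta K=2\Delta(\gamma K)+2\delta K^{t-1}$ at each node. Also $\ip{Lx^{t-1}}{x}\le\frac12\|x\|_L^2+\frac12\|x^{t-1}\|_L^2$. Hence
\[
\Delta\tilde P+2E\le2\|x^{t-1}\|_L^2+\sum_i\bigl[(k+2)\gamma G+\gamma^2G+2m\|\Delta q\|^2+2\delta K^{t-1}\bigr].
\]
By \eqref{ab}, we have $\sum_i\gamma G\le(h_t+3)\cD_G$, $\sum_i\gamma^2G\le4\cD_G$ and $K_i^{t-1}\le2h_{t-1}E^{t-1}$. Finally, $(Lx^{t-1})_i=\Delta w_i=-\gamma_i(g_i-p_i)-m_i\Delta q_i$, so \eqref{smooth} gives
\begin{equation}\label{cons}
\|x^{t-1}\|_L^2\le C\|Lx^{t-1}\|^2\le C\cD^t .
\end{equation}
These bounds prove the lemma. \qed

\section{Proof of Theorems \ref{conv} and \ref{rate}}
Since $1\le h_t=O(t)$, we have $S_t\to\infty$, so it suffices to prove Theorem \ref{rate}. Put $\mu=(k+2)/k=2/c^*\ge2$ and
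\[
\Phi^t=\sum_i\phi_i(x_i^t),\qquad H_t=\mu h_t+H_*,\qquad\cL^t=\tilde P^t+H_tE^t,
\]
where $H_*$ is a large constant.

\emph{Step 1: $\cL$ controls the error.} By \eqref{ab}, $\sum_i(G+K)\le(h_t+3)E$. By \eqref{smooth}, $\|w\|^2\le C(\Phi+h_tE)$. Since $\sum_iw_i=0$ and the graph is connected,
\[
|\ip wx|\le C\|w\|\,\|x\|_L\le\tfrac12(\Phi+h_tE)+CE .
\]
Now $P=\Phi+\ip wx+\sum_i(K-G)$ and $|P-\tilde P|\le4E$. Thus $|\tilde P-\Phi|\le\frac12\Phi+\frac32h_tE+CE$. For $H_*$ large this gives
\begin{equation}\label{equiv}
\tfrac14(\Phi+H_tE)\le\cL\le2(\Phi+H_tE).
\end{equation}
Smoothness and nonnegativity imply
\begin{equation}\label{move}
\phi_i(x')\le2\phi_i(x)+M\|x-x'\|^2\qquad(x,x'\in\mathbb R^d).
\end{equation}
Put $\bar\phi=\sum_i\phi_i=[F(f^*+\cdot)-F(f^*)]/\theta$. As $\|x_i-x_j\|^2\le CE$, \eqref{move} gives $\bar\phi(x_j)\le2\Phi+CE$. Together with $y=w+Lx$, this shows $e(t)\le C\cL^t$.

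\emph{Step 2: descent.} We have $\Delta\cL=\Delta\tilde P+(H_t-H_{t-1})E+H_{t-1}\Delta E$. Here $H_t-H_{t-1}\le\mu c\le2$, so $H_{t-1}\ge\mu h_t+H_*-2$. As $k\mu=k+2$, Lemmas \ref{energy} and \ref{virial} and \eqref{equiv} give, for $H_*$ large,
\[
\Delta\cL^t\le-\mathcal R^t+C_1\delta^t(\cL^t+\cL^{t-1}),\qquad\mathcal R^t=(2-\mu c)E^t+h_t\cD_q^t+\cD^t .
\]
Choose $t_0\ge1$ with $C_1\delta^t\le1/2$ for $t>t_0$, and put
\[
\hat\cL^t=\cL^t\prod_{s=t_0+1}^t\frac{1-C_1\delta^s}{1+C_1\delta^s}.
\]
The products are bounded away from zero because $\sum_s\delta^s<\infty$. Hence, for some $\kappa_0>0$,
\begin{equation}\label{descent}
\hat\cL^t\le\hat\cL^{t-1}-\kappa_0\mathcal R^t\qquad(t>t_0).
\end{equation}
So $\cL$ is bounded and $\sum_t\mathcal R^t<\infty$. By Step 1, $h_tE$, $q$ and $P$ are bounded. So is $x$, because the convex function $F$ has bounded level sets under Assumption 2. From here on, constants may depend on the trajectory.

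\emph{Step 3: $E$ controls $\cL$.} Since $\sum_ig_i=\sum_ir_i$, \eqref{smooth} gives
\[
\|\nabla\bar\phi(x_1)\|\le\Bigl\|\sum_ir_i\Bigr\|+C\|x\|_L\le C\sqrt{h_tE}.
\]
By \eqref{move} and convexity, $\Phi\le2\bar\phi(x_1)+CE\le2\|x_1\|\,\|\nabla\bar\phi(x_1)\|+CE$. Therefore $\cL\le C(\|x_1\|\sqrt{h_tE}+h_tE)$, and boundedness gives
\begin{equation}\label{loj}
(\cL^t)^2\le Ch_tE^t .
\end{equation}
If $F$ is strongly convex, then $\|x_1\|\le C\|\nabla\bar\phi(x_1)\|$, and we obtain $\cL^t\le Ch_tE^t$.

\emph{Step 4: the case $c<c^*$.} By \eqref{descent} and \eqref{loj}, $\hat\cL^t+\kappa_1(\hat\cL^t)^2/h_t\le\hat\cL^{t-1}$ for some $\kappa_1>0$. Unless $\hat\cL$ is eventually zero, its boundedness gives $1/\hat\cL^t-1/\hat\cL^{t-1}\ge\kappa_2/h_t$ for some $\kappa_2>0$. Summing proves (i). Under strong convexity, $(1+\kappa_3/h_t)\hat\cL^t\le\hat\cL^{t-1}$ for some $\kappa_3>0$, which proves (ii).

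\emph{Step 5: the case $c=c^*$.} We still have $\sum_th_t\cD_q^t<\infty$, and $\sum_t\|x^t\|_L^2<\infty$ by \eqref{cons}. At each node, summation by parts and the Cauchy--Schwarz inequality give
\[
\sum_{t\le n}\gamma^t\|q^t\|^2=\sum_{t\le n}\ip{q^t}{\Delta(x-q)^t}\le C+C\sum_{t\le n}\|\Delta q^t\|=O(\sqrt{S_n}).
\]
Sum \eqref{vir} over $2\le t\le n$. Since $P$ is bounded and $\gamma^tK^{t-1}\le\gamma^{t-1}K^{t-1}$, we find $\sum_{t\le n}\sum_i\gamma G=O(\sqrt{S_n})$. Then \eqref{Eup} gives $\sum_{t\le n}E^t=O(\sqrt{S_n})$. As $\hat\cL$ is nonincreasing, \eqref{loj} yields $(\hat\cL^n)^2(S_n-S_{t_0})=O(\sqrt{S_n})$. This proves (iii). \qed

\section{Proof of Lemma \ref{track}}
Constants here are independent of $\Omega$, $n$ and the initial point. Let $B=\max\{|x_i^t|:i\le N,\ t\le t_{n+1}\}$, and consider only $t\le t_{n+1}$. By \eqref{basic},
\begin{equation}\label{z}
\Delta z_i=-\gamma_ir_i,\qquad\text{equivalently}\qquad(1+\gamma_i)z_i=z_i^{t-1}+\gamma_i(m_ix_i-g_i).
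\end{equation}
So $z_i$ is a convex combination of $z_i^0$ and past values of $m_ix_i-g_i$. Since $w^0=-Lx^0$, both $z_i$ and $r_i$ are $O(B)$.

As $\gamma_i\le\sqrt N/\Omega$, \eqref{basic} gives $x^t=(2D)^{-1}Qx^{t-1}+O(B/\Omega)$. The matrix $(2D)^{-1}Q$ is the lazy random walk on a connected graph. It preserves the weighted mean and strictly contracts deviations from it in the $D$-weighted norm. With the assumption on $x^0$, this gives
\begin{equation}\label{dev}
|x_i^t-\bar x^t|=O(B/\Omega).
\end{equation}

Consider a stage $j\le n$, and let $\tau=1/(\Omega R^j)$. Then $\gamma_i=\tau/\nu$ for $i\ge2$, and $\gamma_1=u\tau$, where $u=1$ in the first part and $u=1/R$ in the second. Using $\sum_{i\ge2}w_i=-w_1=\bar m\nu\zeta+m_1x_1$ in \eqref{z}, we obtain
\[
\Delta\xi=\tau\Bigl[-\zeta-\frac{m_1x_1+\sum_{i\ge2}x_i/N}{\bar m\nu}\Bigr],\qquad
\Delta\zeta=u\tau\bigl[\psi(x_1)-\zeta-\beta_2x_1\bigr].
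\]
Let $\mathcal F_u$ be the vector field in \eqref{ode}. It is globally Lipschitz and vanishes at $0$. By \eqref{dev} and $\Delta v=O(\tau B)$,
\[
\Delta v^t=\tau\bigl[\mathcal F_u(v^{t-1})+O(B/\Omega)\bigr].
\]
This is a perturbed Euler scheme with step $\tau\le1/\Omega$, and its two parts last $s_0$ and $T-s_0$ up to an error $\tau$. The discrete Gronwall inequality, applied to each part, gives $v_{j+1}=\Pi(v_j)+O(B/\Omega)$. It also gives $\|v^t\|\le C\|v_j\|+CB/\Omega$ throughout the stage. By \eqref{dev}, therefore, $B\le C\max_{j\le n}\|v_j\|+CB/\Omega$. For large $\Omega$ this implies $B\le2C\max_{j\le n}\|v_j\|$, and the lemma follows. \qed

\section{Proof of Theorem \ref{logistic}}
We take $\psi(x)=\tanh(Nx)$, and first study the limit of \eqref{ode} as $N\to\infty$. In the time variable $\sigma=\int_0^su$, it is
\begin{equation}\label{sign}
\frac{d\xi}{d\sigma}=-\varpi(\sigma)\zeta,\qquad\frac{d\zeta}{d\sigma}=\operatorname{sgn}\xi-\zeta,
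\end{equation}
where $\varpi=1$ for $\sigma<s_0$ and $\varpi=R$ afterwards.

\emph{Step 1: an orbit that returns to its mirror image.} For $0<\epsilon<1$ put $\sigma_1=-\ln(1-\epsilon)$ and $\sigma_2=\sigma_1+\ln(1+\epsilon)$. Define
\[
\zeta_*(\sigma)=\begin{cases}1-e^{-\sigma},&0\le\sigma\le\sigma_1,\\(1+\epsilon)e^{\sigma_1-\sigma}-1,&\sigma_1\le\sigma\le\sigma_2.\end{cases}
\]
This function rises from $0$ to $\epsilon$ and returns to $0$. Its integrals over the two intervals are
\[
I_1=-\ln(1-\epsilon)-\epsilon\quad>\quad I_2=\epsilon-\ln(1+\epsilon).
\]
Take $s_0<\sigma_1$ close to $\sigma_1$, and set
\[
I_0=\int_0^{s_0}\zeta_*,\qquad R=\frac{I_0}{I_0+I_2-I_1}>1,\qquad T=s_0+R(\sigma_2-s_0),\qquad X=RI_2 .
\]
Then $\int_0^{\sigma_1}\varpi\zeta_*=\int_{\sigma_1}^{\sigma_2}\varpi\zeta_*=X$. So the solution of \eqref{sign} from $(X,0)$ has $\zeta=\zeta_*$, crosses $\xi=0$ at $\sigma_1$, and reaches $(-X,0)$ at $\sigma_2$, which corresponds to $s=T$.

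As $s_0\uparrow\sigma_1$, we have $R\to I_1/I_2=1+\frac43\epsilon+O(\epsilon^2)$ and $T\to2\epsilon+O(\epsilon^2)$. Thus $R(R-1)/T\to\frac23+O(\epsilon)$. Fix $\epsilon$ and $s_0<\sigma_1$ with $R(R-1)/T<c$. By \eqref{slope}, the schedule obeys the required ceiling.

\emph{Step 2: the orbit attracts.} From $(\xi_0,\zeta_0)$ near $(X,0)$, the solution crosses $\xi=0$ once, transversally, at a time $\sigma_c$ near $\sigma_1$. Explicitly,
\[
\zeta(\sigma)=1-(1-\zeta_0)e^{-\sigma}-2(1-e^{\sigma_c-\sigma})_+,\qquad\xi(\sigma)=\xi_0-\int_0^\sigma\varpi\zeta .
\]
Since $\varpi=R$ near $\sigma_1$, the implicit function theorem shows that $\sigma_c$ and the flow map $\Pi_\infty$ up to $\sigma_2$ are $C^1$ near $(X,0)$. Put
\[
\chi=e^{-\sigma_2}=\frac{1-\epsilon}{1+\epsilon},\quad j_1=\int_0^{\sigma_1}\varpi e^{-\sigma},\quad j_2=\int_{\sigma_1}^{\sigma_2}Re^{-\sigma}=R\epsilon\chi,\quad\alpha=\frac{2e^{\sigma_1}}{R\epsilon}.
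\]
At $(X,0)$ we have $d\sigma_c=(d\xi_0-j_1d\zeta_0)/(R\epsilon)$. The Jacobian of $\Pi_\infty$ there is therefore
\[
\begin{pmatrix}1&-j_2\\0&\chi\end{pmatrix}
\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}
\begin{pmatrix}1&-j_1\\0&1\end{pmatrix}.
\]
Its determinant is $\chi\in(0,1)$. As $\alpha j_2=1+\chi$, its trace is
\[
1+\chi-\alpha j_2-\alpha\chi j_1=-(1+\chi)\frac{j_1}{R\epsilon}.
\]
Because $0<j_1<R\epsilon$, the trace has absolute value less than $1+\chi$. Hence both eigenvalues lie in the open unit disc. In a suitable norm, every sufficiently small closed ball $U$ around $(X,0)$ then satisfies $-\Pi_\infty(U)\subset\operatorname{int}U$. Fix such a ball on which $\xi-|\zeta|\ge X/2$.

\emph{Step 3: large networks.} We claim that $\Pi\to\Pi_\infty$ uniformly on $U$ as $N\to\infty$, uniformly over graphs. Take any sequence of graphs with $N\to\infty$ and any convergent sequence of initial points in $U$. Since $|\psi|\le1$ and $\beta_1,\beta_2\le2\nu$, the solutions of \eqref{ode} are uniformly bounded and uniformly Lipschitz on $[0,T]$. By the Arzel\`a--Ascoli theorem, each subsequence has a further subsequence that converges uniformly. The limit satisfies $\dot\xi=-\zeta$ everywhere, and satisfies \eqref{sign} wherever $\xi\ne0$. At the first zero of $\xi$ we have $\zeta>0$, so $\xi$ immediately becomes negative. The limit is therefore the solution described in Step 2, which proves the claim.

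Consequently $-\Pi(U)\subset\operatorname{int}U$ for $N\ge N_0$. The initial point $x^0=X\mathbf1$ gives
\[
v_0=X\bigl(1-m_1/\bar m,\ -m_1/(\bar m\nu)\bigr)=(X,0)+O(\nu),
\]
which lies in $\operatorname{int}U$ after increasing $N_0$.

\emph{Step 4: the iteration.} Fix the graph. The compact set $-\Pi(U)$ has positive distance from the complement of $U$, and $\Pi$ is odd. Take $\Omega$ large, and then $x^0$ in a small neighborhood of $X\mathbf1$. Lemma \ref{track} and induction give $(-1)^nv_n\in U$ and $(-1)^nx_i^{t_n}\ge X/4$ for all $n$ and $i$.

It remains to realize the example in the form \eqref{erm}. Let $\rho=\theta$ and $\Gamma=4N\theta\bar m\nu$, and take even $B_i\ge\Gamma$. Give node 1 features equal to $1$, with equally many labels of each sign. Give the other nodes features equal to $0$. Then $O_1'(f)=\frac\Gamma2\tanh(f/2)+\theta f/N$, and $O_i'(f)=\theta f/N$ for $i\ge2$. After all primal and dual variables are divided by $2N$, M-ADMM for this problem is exactly the iteration for \eqref{instance}. \qed

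\section{Proof of Theorem \ref{quad}}
Fix $1<c'<c$. Take $\psi(x)=\omega^2x$ and $R=1+c'\pi/\omega$, with $\omega$ large. As $N\to\infty$, \eqref{ode} tends to
\[
\dot\xi=-\zeta,\qquad\dot\zeta=u(\omega^2\xi-\zeta).
\]
Start this system at $(1,0)$. Let $s_0$ be the first zero of $\xi$, at which $u$ switches to $1/R$, and let $T$ be the next zero of $\zeta$. As $\omega\to\infty$, the pair $(\xi,\zeta/\omega)$, as a function of $\omega s$, tends to $(\cos,\sin)$ on bounded intervals. Hence $\omega T\to\pi$ and $R(R-1)/T\to c'<c$.

The function $\mathcal E=u\xi^2+\zeta^2/\omega^2$ is continuous at $s_0$, since $\xi(s_0)=0$. Elsewhere $\dot{\mathcal E}=-2u\zeta^2/\omega^2$. Therefore
\[
\xi(T)^2=R\,\mathcal E(T)=\Bigl(1+\frac{c'\pi}{\omega}\Bigr)\Bigl(1-\frac{\pi+o(1)}{\omega}\Bigr)>1
\]
for large $\omega$. Fix such an $\omega$ with $R(R-1)/T<c$. The limiting flow matrix has the eigenvector $(1,0)$, with an eigenvalue of modulus greater than one. Its determinant is $\exp(-\int_0^Tu)<1$, so the other eigenvalue has modulus less than one.

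For large $N$, the matrix $\Pi$ thus has real eigenvalues with $|\Lambda_1|>1>|\Lambda_2|$, and its eigenvectors are close to the limiting ones. Use the maximum norm in the basis of unit eigenvectors. For $x^0$ near $\mathbf1$, the point $v_0$ is near $(1,0)$, so its first coordinate dominates. Suppose that the first coordinate of $v_n$ dominates and that $\|v_n\|=\max_{j\le n}\|v_j\|$. By Lemma \ref{track}, the first coordinate of $v_{n+1}$ has modulus at least $(|\Lambda_1|-C/\Omega)\|v_n\|$, and the second at most $(|\Lambda_2|+C/\Omega)\|v_n\|$. For large $\Omega$ both properties persist, and $\|v_n\|$ grows geometrically. By \eqref{z}, bounded primal iterates would give bounded $v_n$. \qed

\section{Proof of Proposition \ref{common}}
Bounded schedules are covered by Theorem \ref{conv}, so assume $\gamma^t\to0$. We use a rescaling of the quadratic Lyapunov function of \cite{zkl}, which is valid for equal penalties. By \eqref{basic},
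\[
\gamma(g+y)+Q\Delta x+(1-\gamma)Lx=0,\qquad\Delta y=Lx .
\]
Let $L^+$ be the pseudoinverse of $L$, and put $Z^t=\gamma^t\|y^t\|_{L^+}^2+\|x^t\|_Q^2$. Take the inner product of the first equation with $2x$. Use $2\ip yx=\Delta(\|y\|_{L^+}^2)+\|x\|_L^2$, $\ip gx\ge\Phi$ and $\gamma^t\le\gamma^{t-1}$ to obtain
\[
\Delta Z\le-2\gamma\Phi-\|x\|_L^2 .
\]
Hence $\|x\|_L\to0$, $x$ is bounded, and $\liminf\Phi=0$. Along a subsequence, all $f_i(t)$ therefore converge to one minimizer, which we now take as $f^*$. By \eqref{z}, $y$ is bounded, so $Z\to0$ along that subsequence. Since $Z$ is nonincreasing, $Z\to0$. Thus $\|x\|_Q^2+\|x\|_L^2\to0$, that is, $f_i(t)\to f^*$ for all $i$. \qed

\end{document}
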